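# Asymptotically uniformly most powerful tests for similarity of dose response in trials with many regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much power a valid test can have for establishing that several regional dose response curves lie within a margin of the population curve. Let $P$ be the $p$-value of the intersection–union test. At every alternative that stays $G$ standard errors inside the margin, the largest power of a level $\alpha$ test is $\mathbb E\min(1,\alpha/P)$, up to an error of order $(\log G)/G$, uniformly in the number of regions. One explicit randomized test attains this value at all such alternatives simultaneously. It keeps its level in finite samples in linear models, and it is asymptotically uniformly most powerful also in nonlinear models with unknown variances. For constant regional effects we find the smallest possible worst-case loss of power, including its exact asymptotic constant. The corresponding loss tends to $1$ for the intersection–union test, and to $1/e$ for the best test that dominates it.

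## 1 Introduction

A drug studied in a multi-regional trial is registered region by region, and each authority wants evidence that the overall findings apply to its own patients. In dose finding, every regional dose response curve should therefore stay close to the curve of the full population. Dette, Koletzko and Bretz (2024) express this as a testing problem whose null hypothesis is that some region deviates by at least $\Delta$ at some dose.

The standard solution tests each comparison separately and claims similarity if all tests reject (Berger, 1982). This intersection–union test becomes conservative as comparisons accumulate. To gain power, Dette, Koletzko and Bretz propose a constrained bootstrap, following Dette et al. (2018). They prove that it is asymptotically valid at each fixed parameter, for a fixed number of regions. This leaves open the question behind their proposal: how much power can a valid test have, and does one test have it everywhere?

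For a scalar parameter, Romano (2005) gives asymptotically uniformly most powerful equivalence tests. For several one-sided normal comparisons, the intersection–union test is optimal among monotone tests (Lehmann, 1952; Laska and Meisner, 1989). It is not optimal among all tests, since Berger (1989) and Liu and Berger (1995) enlarge its rejection region without raising its size. Perlman and Wu (1999) discuss such enlargements critically. Boulaguiem et al. (2024) and Insolia et al. (2025) recalibrate multivariate equivalence tests, and the latter show that their family generally has no uniformly most powerful member. For the two comparisons arising in mediation analysis, Miles and Chambaz (2021) and van Garderen and van Giersbergen (2020) obtain minimax or nearly optimal tests. Ketz, McCloskey and Scherer (2025) approximate power envelopes numerically.

The closest result for many comparisons comes from signal detection. Burnashev and Begmatov (1990) and Ingster and Suslina (2003) determine the limiting errors for detecting one shifted coordinate among many independent ones, when all other means are known. After exchanging the hypotheses, this gives the value of our envelope for independent, equally difficult comparisons. It does not give a test for the similarity problem. There all means are unknown, and the level must hold whatever they are.

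In this paper we show that an optimal test nevertheless exists asymptotically. Our work goes beyond the papers above in four respects. First, we determine the power envelope over all valid tests for unequal and dependent curves, with an explicit error bound. Second, we construct one test that attains it without knowing the alternative. Third, we show that its rate of approach is optimal, and find the exact constant for constant effects. Fourth, we show that tests which dominate the intersection–union test cannot attain the envelope uniformly. We know of no earlier asymptotically uniformly most powerful test for an equivalence problem with a growing number of comparisons.

Section 2 introduces the envelope and the test. Section 3 describes their finite sample properties, Section 4 gives an example, and Section 5 concludes. The formal statements and all proofs are in the Appendix, Section 6.

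## 2 Assessing similarity with maximal power

There are $k\ge2$ regions with known population proportions $p_\ell>0$, and doses $d_1,\dots,d_r$ in a compact interval $\mathcal D$. We observe independent responses

$$Y_{\ell ij}\sim N\big(\mu_\ell(d_j,\beta_\ell),\sigma_\ell^2\big),\qquad i=1,\dots,n_{\ell,j}.$$

Write $\delta_\ell(d)=\mu_\ell(d,\beta_\ell)-\sum_{i=1}^k p_i\mu_i(d,\beta_i)$. For the first $m\le k$ regions, the hypotheses are

$$H_0:\ d_{\infty,\infty}:=\max_{\ell\le m}\max_{d\in\mathcal D}|\delta_\ell(d)|\ge\Delta\qquad\text{versus}\qquad H_1:\ d_{\infty,\infty}<\Delta. \tag{2.1}$$

A test is a function $\psi$ of the data with values in $[0,1]$, interpreted as a rejection probability. It has level $\alpha$ if $\mathbb E_\beta\psi\le\alpha$ throughout $H_0$. We first take the models to be linear in $\beta_\ell$ and the variances to be known. Theorem 6.3 removes both restrictions.

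Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. Fix $\alpha\in(0,1/2)$ and define

$$z=\Phi^{-1}(1-\alpha),\qquad c_\alpha=\frac{\varphi(z)}{\alpha},\qquad F(x)=\min\Big\{1,\frac{\alpha}{\Phi(x)}\Big\}.$$

The function $F$ is nonincreasing. It is $c_\alpha$-Lipschitz because $\varphi/\Phi$ is decreasing.

Let $\hat\delta_\ell(d)$ be the least squares estimator of $\delta_\ell(d)$, with standard deviation $s_\ell(d)$, and set

$$M_\ell=\max_{d\in\mathcal D}\frac{|\hat\delta_\ell(d)|-\Delta}{s_\ell(d)}. \tag{2.2}$$

Order these statistics as $M_{(1)}\ge\dots\ge M_{(m)}$, with $M_{(h)}=-\infty$ for $h>m$. The intersection–union test rejects if $M_{(1)}\le-z$. Its $p$-value is $P=\Phi(M_{(1)})$.

### 2.1 The power envelope

The power envelope is

$$\Pi(\beta)=\sup\{\mathbb E_\beta\psi:\ \psi\text{ has level }\alpha\}.$$

The competing test may thus be tailored to the true $\beta$. The difference $\Pi(\beta)-\mathbb E_\beta\psi$ is the *shortcoming* of $\psi$, in the terminology of van Zwet and Oosterhoff (1967).

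Measure the distance of each region from the margin in standard errors:

$$g_\ell=\min_{d\in\mathcal D}\frac{\Delta-|\delta_\ell(d)|}{s_\ell(d)},\qquad g=\min_{\ell\le m}g_\ell.$$

Define

$$\Lambda(x)=\sum_{\ell=1}^m\bar\Phi(g_\ell+x),\qquad t=\inf\{x:\Lambda(x)\le1\}. \tag{2.3}$$

Then $\Lambda(t)=1$ if $m\ge2$, and $t=-\infty$ if $m=1$. We will show that, for large $g$,

$$\Pi(\beta)\approx F(t)\approx\mathbb E_\beta\min(1,\alpha/P). \tag{2.4}$$

The reason is as follows. When many regions contribute to $\Lambda$, the largest statistics crowd together near $t$. Move one region to the boundary of $H_0$. With probability about $\Phi(t)$, its statistic falls below $t$ and is hidden among the others. A test with power $\Pi$ therefore has a type I error of at least about $\Pi\,\Phi(t)$. If the statistic falls above $t$, it is isolated, and isolation can be recognized without knowing $\beta$.

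### 2.2 A test that attains the envelope

The regions are dependent because each is part of the population with which it is compared. Let

$$\rho_{\ell i}=\max_{d,d'}\big|\operatorname{Corr}(\hat\delta_\ell(d),\hat\delta_i(d'))\big|.$$

For an integer $h\ge2$, let $\rho_h$ be the maximum over $\ell$ of the $h$th largest of $\rho_{\ell1},\dots,\rho_{\ell m}$. Put $\rho_h=0$ if $h>m$. These numbers do not depend on $\beta$.

**Algorithm 1.** *Test for the hypotheses (2.1), with tolerance $\varepsilon\ge0$ and order $h\ge2$.*

1. Compute the statistics (2.2).
2. If $M_{(1)}>-z$ and $M_{(1)}>M_{(h)}+\varepsilon$, do not reject.
3. Otherwise reject with probability $(1-\rho_h)F(M_{(1)}+\varepsilon)$.

The test function is

$$T=(1-\rho_h)\,F(M_{(1)}+\varepsilon)\,\mathbf 1\big\{M_{(1)}\le\max(M_{(h)}+\varepsilon,-z)\big\}. \tag{2.5}$$

**Remark 2.1.**

(a) The test has level $\alpha$ for every design, $\varepsilon$ and $h$. When all correlations between regions are small, one takes $h=2$. The idea of rejecting when statistics nearly agree already appears in Berger (1989).

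(b) The power of $T$ is never more than $\rho_h+c_\alpha\varepsilon$ below that of the intersection–union test. Section 3.2 shows that some sacrifice is necessary.

(c) One may also require $M_{(1)}<0$, so that similarity is never claimed when an estimated curve leaves the margin. This preserves the level. It also preserves the power bound of Theorem 6.1 whenever $t<-\eta$, with $\eta$ as in (3.1). Essentially, these are the alternatives at which the envelope exceeds $2\alpha$.

## 3 Finite sample properties

### 3.1 General dose response curves

Two characteristics of the design enter the bounds. Let $\lambda$ be the largest eigenvalue of the correlation matrix of $(\hat\delta_\ell(d^{(\ell)}))_{\ell\le m}$, maximized over the choice of one dose $d^{(\ell)}\in\mathcal D$ per region. Let

$$L=\max_{\ell\le m}\int_{\mathcal D}\operatorname{sd}\Big(\frac{\partial}{\partial d}\frac{\hat\delta_\ell(d)}{s_\ell(d)}\Big)\,\mathrm dd.$$

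Neither quantity has to grow with $k$. The first is bounded when the precision of the regional estimates is roughly proportional to $p_\ell$. The second reflects the smoothness of the regressors. Theorem 6.1(3) makes this precise.

For $G>1$, put

$$\eta=\frac{10\log\big(G\lambda(1+L)\big)}{G}. \tag{3.1}$$

For large $G$, Theorem 6.1 specifies $\varepsilon$ and $h$ such that

$$\sup_{\beta:\ g\ge G}\{\Pi(\beta)-\mathbb E_\beta T\}\le4c_\alpha\eta+\frac{3+1/\alpha}{G}. \tag{3.2}$$

It gives errors of the same order in (2.4). The number of regions does not appear in these bounds, and the regions may have different regression functions. We have not optimized the numerical constants.

### 3.2 The smallest possible shortcoming

Consider constant curves and a balanced trial. After rescaling, we observe

$$X_\ell\sim N(\beta_\ell,1)\ \text{ independently},\qquad p_\ell=1/k,\qquad m=k. \tag{3.3}$$

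Define

$$S(G)=\sup_{k\ge2,\ \Delta>0}\ \inf_{\psi}\ \sup_{\beta:\ g\ge G}\{\Pi(\beta)-\mathbb E_\beta\psi\}, \tag{3.4}$$

where $\psi$ ranges over all level $\alpha$ tests and $\sup\emptyset=0$. Define $S_{\rm dom}(G)$ by admitting only those level $\alpha$ tests that are at least as powerful as the intersection–union test at every alternative. Define $S_{\rm IU}(G)$ by admitting only the intersection–union test. Theorem 6.2 gives the following limits.

| Tests allowed | Smallest worst-case shortcoming as $G\to\infty$ |
|---|---|
| The intersection–union test | $1-o(1)$ |
| Level $\alpha$ tests that dominate it | $1/e+o(1)$ |
| All level $\alpha$ tests | $(c_\alpha+o(1))\,(\log G)/G$ |

The order in (3.2) is therefore optimal. Moreover, insisting on never losing power to the intersection–union test costs about 37 percentage points at some alternatives.

## 4 Example

In model (3.3), let $k\to\infty$ through even values. Suppose that half of the regions deviate from the population by $+\delta$ and half by $-\delta$, where $\delta\ge0$ and $\Delta$ may depend on $k$. All $g_\ell$ then equal $g$, and

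$$t=\Phi^{-1}(1-1/k)-g.$$

Suppose that $t$ converges. Algorithm 1, tuned to $G=\sqrt{\log k}$, does not use $\delta$. For $\alpha=0.05$, Theorem 6.1 and Lemma 6.5 give these limiting powers.

| Limit of $\Phi(t)$ | 0.04 | 0.0625 | 0.10 | 0.25 |
|---|---|---|---|---|
| Power envelope and Algorithm 1 | 1 | 0.8 | 0.5 | 0.2 |
| Intersection–union test | 1 | 0 | 0 | 0 |

The smallest distance at which a valid test can have power $\pi_0\in(\alpha,1)$ is

$$g=\Phi^{-1}(1-1/k)+\Phi^{-1}(1-\alpha/\pi_0)+o(1).$$

For the intersection–union test, the second term is $z$. The gain in power can thus be large, although the relative saving in sample size tends to zero.

The constrained bootstrap is not a valid competitor as $k\to\infty$. Fix $\Delta$ and take the null parameter $\beta=(\Delta k/(k-1),0,\dots,0)$. The estimated maximal deviation is $(1+o_{\mathbb P}(1))\sqrt{2\log k}$, so the constraint is inactive. The bootstrap data have unconditional variance $2$, and their maximal deviation is $(2+o_{\mathbb P}(1))\sqrt{\log k}$. The bootstrap therefore rejects with probability tending to one. This does not contradict its validity theorem, in which $k$ is fixed.

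## 5 Conclusions and future research

With many regions, the similarity problem has an explicit power envelope, and a single valid test attains it asymptotically. Parts (1) and (2) of Theorem 6.1 use only the Gaussian shift structure. They apply equally to many correlated endpoints, and to one-sided hypotheses after deleting the absolute values.

The results have limitations. The test is randomized. Convergence is slow, since nontrivial power with equal distances requires $g$ of order $\sqrt{\log k}$. For a trial with three regions, the level guarantee holds but the optimality bound says little. Finally, the constant $c_\alpha$ is proved sharp only in model (3.3). The exact constant for general curves, and the envelope under a strong common factor, remain to be determined.

## 6 Appendix

### 6.1 Basic assumptions and main statements

**Assumption 1.** The models are $\mu_\ell(d,\beta_\ell)=f_\ell(d)^\top\beta_\ell$, with unrestricted parameters and continuous, piecewise continuously differentiable regressors $f_\ell(d)\ne0$. The design matrices have full rank and the variances are known.

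Write $\hat\mu_\ell(d)=\mu_\ell(d,\hat\beta_\ell)$.

**Theorem 6.1.** *Let Assumption 1 hold.*

1. *The test (2.5) has level $\alpha$ for all $\varepsilon\ge0$ and $h\ge2$.*

2. *Let $G\ge2z+4$ and suppose that $\eta\le1$ in (3.1). Take $\varepsilon=2\eta$, and let $h\ge2$ be the smallest integer with $\rho_h\le1/G$. For every $\beta$ with $g\ge G$,*

$$F(t)-3c_\alpha\eta-\frac3G\ \le\ \mathbb E_\beta T\ \le\ \Pi(\beta)\ \le\ F(t)+c_\alpha\eta+\frac1{\alpha G},$$

$$\big|\mathbb E_\beta\min(1,\alpha/P)-F(t)\big|\le c_\alpha\eta+\frac2G.$$

3. *If $v_0\le p_\ell\operatorname{Var}\hat\mu_\ell(d)\le Kv_0$ for all $\ell\le k$ and $d\in\mathcal D$, then $\lambda\le4K$. In every design,*

$$L\le\int_{\mathcal D}\max_{\ell\le k}\frac{\operatorname{sd}\hat\mu_\ell'(d)}{\operatorname{sd}\hat\mu_\ell(d)}\,\mathrm dd.$$

**Theorem 6.2.** *In model (3.3), as $G\to\infty$,*

$$S(G)\sim c_\alpha\frac{\log G}{G},\qquad S_{\rm dom}(G)\to\frac1e,\qquad S_{\rm IU}(G)\to1.$$

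For nonlinear models we consider a sequence of trials indexed by $n$. Below, $c\in(0,1)$ is fixed.

**Assumption 2.** The doses are fixed, and each region uses one of finitely many models. Each model $\mu(d,b)$ is three times continuously differentiable near $\mathcal D\times\mathcal B$, where $\mathcal B$ is compact and convex. The map $b\mapsto(\mu(d_j,b))_{j\le r}$ is injective on $\mathcal B$ with injective derivative, and $\partial_b\mu(d,b)\ne0$ on $\mathcal D\times\mathcal B$. There are compact sets $\mathcal B_0\subset\operatorname{int}\mathcal B_1$ and $\mathcal B_1\subset\operatorname{int}\mathcal B$. The true parameters lie in $\mathcal B_1$, and estimators are computed over $\mathcal B$. The unknown $\sigma_\ell$ lie in $[c,1/c]$.

**Assumption 3.** As $n\to\infty$, we have $k\to\infty$ and $(\log k)^2/n\to0$. All numbers $kp_\ell$ and $n_{\ell,j}/n$ lie in $[c,1/c]$. The margin $\Delta$ and the number $m\le k$ may vary arbitrarily.

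Let $\hat T$ be the test (2.5) with $h=2$ and with the factor $1-\rho_2$ omitted. It is computed from maximum likelihood estimators and estimated delta method standard errors. Put

$$\omega=\frac{\log k}{\sqrt n}+\sqrt{\frac{\log k}{k}}.$$

**Theorem 6.3.** *Let Assumptions 2 and 3 hold, and let $G_n\to\infty$, however slowly. Choose $\varepsilon\to0$ with $\omega+(\log G_n)/G_n=o(\varepsilon)$. Then*

$$\limsup_{n\to\infty}\ \sup_{H_0}\mathbb E\hat T\le\alpha.$$

*Every sequence of tests $\psi_n$ with this property satisfies*

$$\limsup_{n\to\infty}\ \sup_{\mathcal A_n}\big(\mathbb E\psi_n-\mathbb E\hat T\big)\le0,$$

*where $\mathcal A_n$ consists of all parameters with every $\beta_\ell\in\mathcal B_0$ and $\sqrt n(\Delta-d_{\infty,\infty})\ge G_n$.*

### 6.2 Proof of Theorem 6.1

#### 6.2.1 Preliminary results

Under Assumption 1, the vector $Z=\operatorname{Cov}(\hat\beta)^{-1/2}(\hat\beta-\beta)$ is standard normal, and

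$$\hat\delta_\ell(d)=\delta_\ell(d)+s_\ell(d)\langle a_\ell(d),Z\rangle. \tag{6.1}$$

Each $a_\ell$ is a curve of length at most $L$ on the unit sphere. The next three lemmas use only this representation.

Choose a dose $d^{(\ell)}$ attaining $g_\ell$. Let $e_\ell=\pm a_\ell(d^{(\ell)})$, with the sign of $\delta_\ell(d^{(\ell)})$, or either sign if this is zero. Put $W_\ell=\langle e_\ell,Z\rangle$. Then

$$W_\ell-g_\ell\le M_\ell\le\max_d|\langle a_\ell(d),Z\rangle|-g_\ell. \tag{6.2}$$

We use the elementary inequalities

$$\bar\Phi(u+y)\le e^{-uy}\bar\Phi(u),\qquad u\bar\Phi(u)\le\varphi(u)\qquad(u,y\ge0), \tag{6.3}$$

and $e^{-u^2/2}\le6u\bar\Phi(u)$ for $u\ge1$. Rice's bound (see Davies, 1977) states that

$$\mathbb P\big(\max_d\langle a_\ell(d),Z\rangle>u\big)\le\bar\Phi(u)+\frac{L}{2\pi}e^{-u^2/2}.$$

Consequently,

$$\mathbb P\big(\max_d|\langle a_\ell(d),Z\rangle|>u\big)\le(1+L)e^{-u^2/2},\qquad u\ge0. \tag{6.4}$$

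The first lemma is known (see Guo and Zhang, 2022). We include its short proof.

**Lemma 6.4.** *For square integrable functions $\xi_\ell$ and $\psi$,*

$$\operatorname{Var}\sum_\ell\xi_\ell(W_\ell)\le\lambda\sum_\ell\operatorname{Var}\xi_\ell(W_\ell),\qquad \sum_\ell\operatorname{Var}\mathbb E[\psi(Z)\mid W_\ell]\le\lambda\operatorname{Var}\psi(Z).$$

*Proof.* The correlation matrix $\Gamma$ of $(W_\ell)$ satisfies $\Gamma\preceq\lambda I$. By the Schur product theorem, its entrywise powers satisfy $\Gamma^{\circ j}\preceq\lambda I\circ\Gamma^{\circ(j-1)}=\lambda I$ for $j\ge1$. Expand each $\xi_\ell$ in normalized Hermite polynomials. Different degrees are uncorrelated, and the polynomials of degree $j$ have covariance matrix $\Gamma^{\circ j}$. This proves the first inequality.

For $\xi_\ell=\mathbb E[\psi\mid W_\ell]$ we have $\sum\operatorname{Var}\xi_\ell=\operatorname{Cov}(\psi,\sum\xi_\ell)$. The second inequality follows from the first and Cauchy–Schwarz. ∎

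Put $t_0=\max(t,-z-1)$. Then $F(t_0)=F(t)$ and $\Lambda(t_0)\le1$.

**Lemma 6.5.** *Let $G,\eta,h$ be as in Theorem 6.1(2), and let $g\ge G$. With probability at least $1-2/G$,*

$$M_{(1)}\le t_0+\eta\qquad\text{and, if }t\ge-z-1,\qquad M_{(h)}>t-\eta. \tag{6.5}$$

*Proof.* Write $B=G\lambda(1+L)\ge4$, so that $e^{\eta G/2}=B^5$. The numbers $u_\ell=g_\ell+t_0$ satisfy $u_\ell-\eta\ge G/2$. By (6.2) and (6.4),

$$\mathbb P(M_{(1)}>t_0+\eta)\le6(1+L)\sum_\ell u_\ell e^{-\eta u_\ell}\bar\Phi(u_\ell)\le3(1+L)GB^{-5}\Lambda(t_0)\le\frac1G.$$

Here we used that $ue^{-\eta u}$ decreases for $u\ge G/2$.

Next we bound $h$. Fix $\ell$ and choose at most $1+LG$ points on the curve $a_\ell$ such that every point of the curve is within $1/(2G)$ of one of them. If $\rho_{\ell i}>1/G$, one of these points $x$ has $\max_d|\langle x,a_i(d)\rangle|>1/(2G)$. For each unit vector $x$, the definition of $\lambda$ gives

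$$\sum_i\max_d\langle x,a_i(d)\rangle^2\le\lambda.$$

Hence fewer than $4G^2\lambda(1+LG)\le4B^3$ indices $i$ have $\rho_{\ell i}>1/G$. It follows that $h\le5B^3$.

Now suppose that $t\ge-z-1$, and let $U=\#\{\ell:W_\ell>g_\ell+t-\eta\}$. By (6.3),

$$\mathbb EU=\Lambda(t-\eta)\ge e^{\eta G/2}\Lambda(t)=B^5\ge2h. \tag{6.6}$$

Lemma 6.4 gives $\operatorname{Var}U\le\lambda\mathbb EU$. By Chebyshev's inequality, $\mathbb P(U<h)\le4\lambda B^{-5}\le1/G$. Finally, $U\ge h$ implies $M_{(h)}>t-\eta$ by (6.2). ∎

**Lemma 6.6.** *Let $g\ge G\ge2z$, and let $J$ be a nonempty set of regions. Suppose that $0\le\psi\le1$ and $\mathbb E\psi(Z+g_\ell e_\ell)\le\alpha'$ for all $\ell\in J$. Then, for $x\ge-z$,*

$$\Phi(x)\,\mathbb E\psi(Z)\le\alpha'+\frac1G\Big(\frac{\lambda}{\sum_{\ell\in J}\bar\Phi(g_\ell+x)}\Big)^{1/2}.$$

*Proof.* Put $\bar\psi=\mathbb E\psi(Z)$ and $\xi_\ell(w)=\mathbb E[\psi(Z)\mid W_\ell=w]$. A shift along $e_\ell$ does not affect the component of $Z$ orthogonal to $e_\ell$. Thus $\int\xi_\ell(w)\varphi(w-g_\ell)\,\mathrm dw\le\alpha'$, and

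$$\Phi(x)\bar\psi-\alpha'\le\int_{-\infty}^{g_\ell+x}(\bar\psi-\xi_\ell(w))\,\varphi(w-g_\ell)\,\mathrm dw.$$

Using $\varphi\le(2\pi)^{-1/2}$, (6.3) and $g_\ell+x\ge G/2$, we obtain

$$\int_{-\infty}^{g_\ell+x}\frac{\varphi(w-g_\ell)^2}{\varphi(w)}\,\mathrm dw\le\frac{e^{g_\ell^2/2+g_\ell x}}{\sqrt{2\pi}\,g_\ell}\le\frac1{2\pi g_\ell\,\varphi(g_\ell+x)}\le\frac1{G^2\bar\Phi(g_\ell+x)}.$$

Cauchy–Schwarz now yields

$$(\Phi(x)\bar\psi-\alpha')_+^2\,G^2\,\bar\Phi(g_\ell+x)\le\operatorname{Var}\xi_\ell(W_\ell).$$

Sum over $J$ and apply Lemma 6.4. ∎

#### 6.2.2 Proof of Theorem 6.1

*Part (1).* Write $\rho=\rho_h$. We may assume $\rho<1$, since otherwise $T=0$. Under $H_0$, some region $\ell$ has $g_\ell\le0$. The standard normal variable $W=W_\ell$ then satisfies $W\le M_{(1)}$.

Condition on $Z-We_\ell$, which is independent of $W$. Define the following functions of the value $w$ of $W$:

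$$M'(w)=\max\{M_i:\rho_{\ell i}\le\rho\},\qquad v(w)=\max\{M'(w)+\varepsilon,-z\},$$

where $\max\emptyset=-\infty$. At most $h-1$ regions are omitted from $M'$, so $M_{(h)}\le M'(W)\le M_{(1)}$. Therefore

$$T\le(1-\rho)\frac{\alpha}{\Phi(v(W))}\mathbf 1\{W\le v(W)\}.$$

By (6.1), $v$ is $\rho$-Lipschitz. It has a unique fixed point $w_*$, and $w\le v(w)$ holds exactly when $w\le w_*$. For such $w$ we have $v(w)\ge(1-\rho)w_*+\rho w$. Log-concavity of $\Phi$ gives

$$\Phi(v(w))\ge\Phi(w_*)^{1-\rho}\Phi(w)^\rho.$$

Hence

$$\mathbb E[T\mid Z-We_\ell]\le(1-\rho)\,\alpha\,\Phi(w_*)^{\rho-1}\int_{-\infty}^{w_*}\Phi(w)^{-\rho}\varphi(w)\,\mathrm dw=\alpha. \tag{6.7}$$

*Part (2).* Consider the event (6.5). If $t\ge-z-1$, then $M_{(1)}\le M_{(h)}+2\eta$. Otherwise $M_{(1)}\le-z$. In both cases the indicator in (2.5) equals one, and

$$T\ge(1-1/G)F(t_0+3\eta)\ge F(t)-3c_\alpha\eta-1/G.$$

On the same event, $|F(M_{(1)})-F(t)|\le c_\alpha\eta$. Lemma 6.5 gives the lower bound for $\mathbb E_\beta T$ and the assertion about $P$. Part (1) gives $\mathbb E_\beta T\le\Pi(\beta)$.

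If $t-\eta<-z$, the upper bound follows from $\Pi\le1=F(t-\eta)$. Otherwise take any level $\alpha$ test. By sufficiency, we may write it as a function of $Z$. Translating $Z$ by $g_\ell e_\ell$ corresponds to a parameter with $|\delta_\ell(d^{(\ell)})|=\Delta$, which belongs to $H_0$. Lemma 6.6 with $x=t-\eta$, together with (6.6), gives $\Pi\le F(t-\eta)+1/(\alpha G)$.

*Part (3).* Take coefficients $x_\ell$, with $x_\ell=0$ for $\ell>m$, and arbitrary doses $d^{(\ell)}$. Put $y_\ell=|x_\ell|/p_\ell$. The contribution of region $i$ to $\sum_\ell x_\ell\hat\delta_\ell(d^{(\ell)})$ is

$$x_i(1-p_i)\hat\mu_i(d^{(i)})-p_i\sum_{\ell\ne i}x_\ell\hat\mu_i(d^{(\ell)}).$$

Its standard deviation is at most $\sqrt{Kv_0p_i}\sum_{\ell\ne i}p_\ell(y_i+y_\ell)$. The contributions are independent, so the total variance is at most

$$2Kv_0\sum_i\sum_{\ell\ne i}p_ip_\ell(y_i^2+y_\ell^2)=4Kv_0\sum_\ell p_\ell(1-p_\ell)y_\ell^2.$$

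On the other hand,

$$s_\ell^2=(1-p_\ell)^2\operatorname{Var}\hat\mu_\ell+\sum_{i\ne\ell}p_i^2\operatorname{Var}\hat\mu_i\ge v_0\frac{1-p_\ell}{p_\ell}.$$

The total variance is thus at most $4K\sum_\ell x_\ell^2s_\ell^2(d^{(\ell)})$, which proves $\lambda\le4K$.

Finally, $|a_\ell'|\le\operatorname{sd}(\hat\delta_\ell')/s_\ell$. The variance of $\hat\delta_\ell'$ is a sum of the $\operatorname{Var}\hat\mu_i'$ with the same weights as in $s_\ell^2$. This gives the bound for $L$. ∎

### 6.3 Proof of Theorem 6.2

In model (3.3), we have $s_\ell^2=s^2=1-1/k$, $L=0$, $\lambda\le2$ and $\rho_2=1/(k-1)$. Throughout, $G$ is large.

#### 6.3.1 Upper bounds

If $k\le e^{G^2/4}$, the intersection–union test fails with probability at most $2k\bar\Phi(G-z)=o(1/G)$. We may therefore assume $k>e^{G^2/4}$.

Put $b=k^{-1/4}$, $Z=X-\beta$ and

$$M_\ell^\circ=\frac{|\delta_\ell+sZ_\ell|-\Delta}{s}.$$

These variables are independent, and $|M_\ell-M_\ell^\circ|\le2|\bar Z|+2|Z_\ell|/k$. By Markov's inequality,

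$$\max_\ell|M_\ell-M_\ell^\circ|\le b \tag{6.8}$$

except with probability at most $4b=o(1/G)$.

For $x\ge-z-1$,

$$q_\ell(x):=\mathbb P(M_\ell^\circ>x)=\bar\Phi\Big(\frac{\Delta-\delta_\ell}{s}+x\Big)+\bar\Phi\Big(\frac{\Delta+\delta_\ell}{s}+x\Big).$$

Thus $\sum_\ell q_\ell(x)\le2\Lambda(x)$. Also, $q_\ell(x+y)\le e^{-uy}q_\ell(x)$ for $y\ge0$, where $u=G-z-1$.

*The bound for $S$.* Use $T$ with $h=2$ and $\varepsilon=(\log G)/G$. Let $A_\ell=\max\{-z-\varepsilon,\max_{i\ne\ell}M_i^\circ\}$. The events $\{M_\ell^\circ>A_\ell\}$ are disjoint, so

$$\sum_\ell\mathbb P(M_\ell^\circ>A_\ell+y)=\sum_\ell\mathbb Eq_\ell(A_\ell+y)\le e^{-uy}\sum_\ell\mathbb Eq_\ell(A_\ell)\le e^{-uy}.$$

Take $y=\varepsilon-2b$. Together with (6.8), this shows that the indicator in (2.5) vanishes with probability $O(1/G)$. Moreover,

$$\mathbb E(M_{(1)}^\circ-t_0)_+\le\int_0^\infty2\Lambda(t_0+y)\,\mathrm dy\le\frac2u.$$

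It follows that $\mathbb E_\beta T\ge F(t)-c_\alpha\varepsilon-O(1/G)$.

We also have $\Pi\le F(t)+\sqrt2/(\alpha G)$. This is trivial if $t<-z$, and otherwise it is Lemma 6.6 with $x=t$. Therefore

$$S(G)\le c_\alpha\frac{\log G}{G}+O(1/G). \tag{6.9}$$

*The bound for $S_{\rm dom}$.* With the same $T$, define

$$T^+=\mathbf 1\{M_{(1)}\le-z\}+(1-1/G)\,T\,\mathbf 1\{M_{(2)}>-z+b\}.$$

The two terms are supported on disjoint events, and $T^+$ dominates the intersection–union test. To check its level, condition as in the proof of (6.7), with $\rho=1/(k-1)$. There are two cases.

- Suppose that $M'(-z)\le-z+b/2$. If the second term were positive at some $W=w>-z$, then $M'(w)>-z+b$, and hence $w+z>b/(2\rho)$. But we would also have $w\le M'(w)+\varepsilon$, which forces $w+z\le2$. This is impossible for large $G$. Thus $T^+\le\mathbf 1\{W\le-z\}$.

- Suppose that $M'(-z)>-z+b/2$. The first term then requires $W<-z-b/(2\rho)$, which has probability at most $\alpha/G$. By (6.7), the second term contributes at most $(1-1/G)\alpha$.

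So $T^+$ has level $\alpha$.

We have $T^+\ge(1-1/G)T$ unless $M_{(1)}>-z$ and $M_{(2)}\le-z+b$. Given (6.8), this exceptional event implies that either $M_{(1)}^\circ\in(-z-b,-z+2b]$ or exactly one $M_\ell^\circ$ exceeds $-z+2b$.

Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017) states that a maximum of $j$ jointly normal variables, with unit variances and arbitrary means, lies in a given interval of length $y$ with probability at most $y(\sqrt{2\log j}+2)$. With $j=2k$ and $y=3b$, the first possibility has probability $o(1)$.

Write $q_\ell=q_\ell(-z+2b)$ and $Q=\sum q_\ell$. The second possibility has probability

$$\sum_\ell q_\ell\prod_{i\ne\ell}(1-q_i)\le Qe^{-Q}e^{\max q_\ell}\le e^{-1}+o(1).$$

Hence $\limsup S_{\rm dom}(G)\le1/e$.

#### 6.3.2 Lower bounds

We use two groups of regions, at distances $G$ and $H\gg G$ from the margin. The second group is so numerous that it hides every observation below $-z$.

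Fix $G$ and put

$$q=\bar\Phi(G-z),\qquad N_1=\lceil1/q\rceil,\qquad N=\Big\lceil\frac{H^{-1/2}}{\bar\Phi(H-z)}\Big\rceil.$$

In Steps 1–4, $o(1)$ refers to $H\to\infty$ with $G$ fixed. By (6.3),

$$N\bar\Phi(H-z)\to0,\qquad N\varphi(H-z)\to\infty. \tag{6.10}$$

*Step 1: reduction to $N$ independent observations.* Take $\Delta=\log k$. Let $\psi_k$ be level $\alpha$ tests with shortcoming at most $S$ on $\{g\ge G\}$. Put $S_0=0$ if they all dominate the intersection–union test, and $S_0=S$ otherwise.

For $\vartheta\in\mathbb R^N$, consider

$$\beta^{(k)}=(\Delta+\vartheta_1,\dots,\Delta+\vartheta_N,0,\dots,0).$$

As $k\to\infty$, its average tends to zero and is eventually positive. Thus $g_\ell\to-\vartheta_\ell$ for $\ell\le N$, and eventually $g_\ell\ge-\vartheta_\ell$ if $\vartheta_\ell\le0$. The contribution of all other regions to $\Lambda(-z)$ tends to zero.

The functions $y\mapsto\mathbb E\psi_k(\Delta+y_1,\dots,\Delta+y_N,Z_{N+1},\dots,Z_k)$ have a subsequence converging in the weak-star topology of $L^\infty(\mathbb R^N)$. Its limit $\psi$ takes values in $[0,1]$. Along this subsequence, $\mathbb E_{\beta^{(k)}}\psi_k\to\mathbb E_\vartheta\psi$ for every $\vartheta$, where the last expectation is under $N(\vartheta,I_N)$. The limit has three properties.

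(i) $\mathbb E_\vartheta\psi\le\alpha$ if $\max\vartheta_\ell\ge0$. For $\max\vartheta_\ell>0$, the parameter $\beta^{(k)}$ eventually belongs to $H_0$. The boundary case follows by continuity.

(ii) $\mathbb E_\vartheta\psi\ge1-S_0-o(1)$ if all coordinates equal $-H$. Indeed, the intersection–union test fails with probability at most $2\Lambda(-z)$, whose limit in $k$ is $o(1)$ by (6.10).

(iii) $\mathbb E_\vartheta\psi\ge1-S-C(\log G)/G$ if $N_1$ coordinates equal $-G$ and the others equal $-H$. Here $C$ depends only on $\alpha$. Indeed, eventually $\Lambda(-z)\le2$, so $t\le-z+(\log2)/(G-z)$. Theorem 6.1 then gives $\Pi\ge1-C(\log G)/G$.

Averaging over permutations preserves (i)–(iii). We may thus assume that $\psi$ is symmetric.

*Step 2: observations below $-z$ are hidden.* Let $Y_1,Y_2,\dots$ be independent $N(-H,1)$ variables. Let $V$ be independent of them, with a bounded density $\nu$ on $(-\infty,-z]$ that does not depend on $H$. For $j\ge N-N_1$ and every symmetric $\chi:\mathbb R^j\to[0,1]$,

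$$
\begin{aligned}
|\mathbb E\chi(V,Y_2,\dots,Y_j)-\mathbb E\chi(Y_1,\dots,Y_j)|
&\le\mathbb E\Big|\frac1j\sum_{i=1}^j\frac{\nu(Y_i)}{\varphi(Y_i+H)}-1\Big|\\
&\le\Big(\frac{\|\nu\|_\infty}{j\varphi(H-z)}\Big)^{1/2}+2\mathbb P(V<-H)=o(1).
\end{aligned}\tag{6.11}
$$

For the second inequality, split each likelihood ratio according to whether $Y_i\ge-H$. The part on $[-H,-z]$ is bounded by $\|\nu\|_\infty/\varphi(H-z)$ and has mean at most one, so its variance obeys the same bound. The other part has mean $\mathbb P(V<-H)$.

*Step 3: two constraints on a single exceedance.* Define $f(w)=\mathbb E\psi(w,Y_2,\dots,Y_N)$.

Apply (i) at $(0,-H,\dots,-H)$. The first observation is at most $-z$ with probability $\alpha$. Given this event, the rejection probability is at least $1-S_0-o(1)$, by (6.11) and (ii). Therefore

$$\int_{-z}^\infty f(w)\varphi(w)\,\mathrm dw\le\alpha S_0+o(1). \tag{6.12}$$

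Next take $\vartheta$ as in (iii). Exactly one of the $N_1$ observations with mean $-G$ exceeds $-z$ with probability

$$N_1q(1-q)^{N_1-1}\ge A_G:=(1-q)^{1/q}.$$

Given this event, that observation has density $\varphi(w+G)/q$ on $(-z,\infty)$. The other $N_1-1$ observations are independent, with a fixed bounded density on $(-\infty,-z]$.

Replace these other observations one at a time by $N(-H,1)$ variables. At each replacement, apply (6.11) conditionally on the exceedance and on the observations of this group not yet replaced. The total error is $o(1)$, since $N_1$ is fixed. Property (iii) gives

$$\frac{A_G}{q}\int_{-z}^\infty(1-f(w))\varphi(w+G)\,\mathrm dw\le S+C\frac{\log G}{G}+o(1). \tag{6.13}$$

*Step 4: conclusion.* First take any $S>S_{\rm dom}(G)$ and choose dominating tests, so that $S_0=0$. The ratio $\varphi(w+G)/\varphi(w)$ is bounded on $[-z,\infty)$. By (6.12), the left side of (6.13) therefore tends to $A_G$. Hence

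$$S_{\rm dom}(G)\ge A_G-C\frac{\log G}{G}.$$

The right side tends to $1/e$ as $G\to\infty$.

For unrestricted tests, take $S(G)<S\le2c_\alpha(\log G)/G$, as permitted by (6.9). Fix $a\in(0,1)$ and put $\tau=(1-a)(\log G)/G$. For $w\in[-z,-z+\tau]$ and large $G$, (6.3) gives

$$\frac{\varphi(w+G)}q\ge(G-z)e^{-G\tau-\tau^2/2}\ge\frac{G^a}{2}.$$

Thus (6.13) implies

$$\int_{-z}^{-z+\tau}(1-f(w))\,\mathrm dw\le C'G^{-a}\tau+o(1),$$

where $C'$ depends only on $a$ and $\alpha$. On this interval $\varphi(w)\ge\varphi(z)$. Insert these bounds in (6.12), use $S_0\le S$, and let $H\to\infty$. We obtain

$$\alpha S\ge\varphi(z)\,\tau\,(1-C'G^{-a}).$$

Let $S\downarrow S(G)$, then $G\to\infty$, and finally $a\downarrow0$. Together with (6.9), this proves $S(G)\sim c_\alpha(\log G)/G$.

*The intersection–union test.* Take $\beta=0$ and $\Delta=sG$. Put $\eta_0=10\log(2G)/G\ge\eta$ and $k=\lceil1/\bar\Phi(G-z+2\eta_0)\rceil$. Then

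$$-z+2\eta_0\le t\le-z+2\eta_0+O(1/G).$$

By Lemma 6.5, the intersection–union test has power at most $2/G$. By Theorem 6.1, $\Pi\to1$. Hence $S_{\rm IU}(G)\to1$. ∎

### 6.4 Proof of Theorem 6.3

All bounds in this section are uniform in the parameters.

#### 6.4.1 A preliminary approximation

Let $Z_\ell\sim N(0,I_r)$ contain the standardized errors of the cell means in region $\ell$. Let $D_\ell$ be the Jacobian at $\beta_\ell$ of

$$b\mapsto\big(\sqrt{n_{\ell,j}}\,\mu_\ell(d_j,b)/\sigma_\ell\big)_{j\le r}.$$

Put $V_\ell=(D_\ell^\top D_\ell)^{-1}$ and $f_\ell(d)=\partial_b\mu_\ell(d,\beta_\ell)$. Define

$$s_\ell^\circ(d)^2=f_\ell(d)^\top V_\ell f_\ell(d),\qquad a_\ell(d)=\frac{D_\ell V_\ell f_\ell(d)}{s_\ell^\circ(d)},\qquad \zeta_\ell(d)=s_\ell^\circ(d)\langle a_\ell(d),Z_\ell\rangle.$$

The assumptions imply $s_\ell^\circ\asymp n^{-1/2}$. The independent processes $\delta_\ell+\zeta_\ell$ have the form (6.1), with $\lambda=1$, $\rho_2=0$ and $L=O(1)$. Let $M_\ell^\circ$ be their statistics (2.2). From now on, $g_\ell$, $g$, $t$, $e_\ell$ and $W_\ell$ refer to these processes.

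Put $R=2\sqrt{\log k}$. With probability tending to one,

$$\max_\ell|Z_\ell|\le R,\qquad \max_\ell\Big|\frac{\hat\sigma_\ell}{\sigma_\ell}-1\Big|\le\frac{CR}{\sqrt n},\qquad \max_d\Big|\sum_\ell p_\ell\zeta_\ell(d)\Big|\le\frac{R}{\sqrt{kn}}. \tag{6.14}$$

The first two bounds follow from chi-square tails and a union bound. For the second, note that the residual sum of squares differs from the within-cell sum of squares by at most $\sigma_\ell^2|Z_\ell|^2$. For the third, the sum and its derivative have variance $O(1/(kn))$, so its expected maximum is $O((kn)^{-1/2})$.

By Assumption 2 and compactness, the map from $\beta_\ell$ to the vector of cell expectations is bi-Lipschitz. On (6.14), the least squares property therefore gives $|\hat\beta_\ell-\beta_\ell|=O(R/\sqrt n)$. In particular, $\hat\beta_\ell$ is an interior point of $\mathcal B$. Taylor expansion of the normal equations yields

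$$\hat\beta_\ell-\beta_\ell=V_\ell D_\ell^\top Z_\ell+O(R^2/n).$$

Consequently, uniformly in $\ell$ and $d$,

$$\hat\delta_\ell=\delta_\ell+\zeta_\ell+O(\omega/\sqrt n),\qquad \hat s_\ell/s_\ell^\circ=1+O(\omega/R). \tag{6.15}$$

Since $\varepsilon\le1$ eventually, $\hat T$ is unchanged if each of its regional statistics $\hat M_\ell$ is replaced by $\max(\hat M_\ell,-z-2)$. If $g\ge-2R$, then $M_\ell^\circ\le3R$ on (6.14). In that case (6.15) gives

$$\big|\max(\hat M_\ell,-z-2)-\max(M_\ell^\circ,-z-2)\big|\le\omega' \tag{6.16}$$

for all $\ell\le m$, with a deterministic $\omega'=O(\omega)$.

#### 6.4.2 Proof of Theorem 6.3

*Level.* Under $H_0$ we have $g\le0$. If $g<-2R$, then $\hat M_{(1)}\ge R/2$ on (6.14). On that event, $\hat T\le F(R/2)=\alpha+o(1)$.

Otherwise choose $\ell$ with $g_\ell\le0$ and put

$$v=\max\Big\{\max_{i\le m,\ i\ne\ell}M_i^\circ+\varepsilon,\ -z\Big\}.$$

This variable is independent of $W_\ell$, and $W_\ell\le M_\ell^\circ$. By (6.16), on (6.14),

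$$\hat T\le\Big(\frac{\alpha}{\Phi(v)}+c_\alpha\omega'\Big)\mathbf 1\{W_\ell\le v+2\omega'\}.$$

The right side has expectation at most $\alpha+O(\omega)$.

*Power of $\hat T$.* On $\mathcal A_n$ we have $g\ge G:=c'G_n$ for a constant $c'>0$. Lemma 6.5 applies to the $M_\ell^\circ$, with $h=2$ and $\eta=O((\log G_n)/G_n)$. Eventually $2\eta+2\omega'\le\varepsilon\le1$. On (6.5) and (6.14), the indicator in $\hat T$ thus equals one, and $\hat T\ge F(t_0+2\varepsilon)$. Hence

$$\mathbb E\hat T\ge F(t)-o(1). \tag{6.17}$$

*Power of any competitor.* Fix a parameter in $\mathcal A_n$. We may assume $t\ge-z$, since otherwise $F(t)=1$. Let $J=\{\ell\le m:g_\ell\le R\}$. Then

$$\sum_{\ell\in J}\bar\Phi(g_\ell+t)\ge1-k\bar\Phi(R-z)=1-o(1).$$

For $\ell\in J$, leave all other parameters unchanged and replace $\beta_\ell$ by

$$\beta_\ell\pm(g_\ell+C_1\omega)\frac{V_\ell f_\ell(d^{(\ell)})}{s_\ell^\circ(d^{(\ell)})},$$

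with the sign used in the definition of $e_\ell$. The change is $O(R/\sqrt n)$, so the new parameter lies in $\mathcal B_1$. It increases $|\delta_\ell(d^{(\ell)})|$ by

$$(1-p_\ell)(g_\ell+C_1\omega)\,s_\ell^\circ(d^{(\ell)})+O(R^2/n).$$

For a sufficiently large constant $C_1$, this is at least $g_\ell s_\ell^\circ(d^{(\ell)})$. The new parameter therefore belongs to $H_0$.

The standardized cell expectations change by $g_\ell e_\ell+O(\omega)$ in Euclidean norm. The within-cell residuals are independent of the cell means and keep their law, so we may average $\psi_n$ over them. The remainder in the shift changes probabilities by $O(\omega)$. Thus

$$\mathbb E\psi_n(Z+g_\ell e_\ell)\le\alpha+o(1),\qquad\text{uniformly in }\ell\in J.$$

Lemma 6.6 with $x=t$ gives $\mathbb E\psi_n\le F(t)+o(1)$. Together with (6.17), this proves the theorem. ∎
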